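\documentclass[3p]{elsarticle}

\makeatletter
\def\ps@pprintTitle{\let\@oddhead\@empty\let\@evenhead\@empty\def\@oddfoot{}\let\@evenfoot\@oddfoot}
\makeatother

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,float}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newproof{pf}{Proof}
\newcommand{\UP}{\mathtt{U}}

\title{From unit contradiction to unit propagation with fewer clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Unit resolution on a \textsc{cnf} formula computes a function of partial assignments either by producing the empty clause or by inferring an output literal. The best known translation from the first model to the second has a number of clauses proportional to the size of the given formula, that is, up to order $mn$ for $m$ clauses and $n$ variables. We show that $O(\min(m^2,\,m\sqrt n\log^4 n))$ clauses suffice, and that $m^2/4$ can be necessary when $n=m^2/4$. If the translation must also report every inferred literal, the worst-case number of clauses is $n+m\sqrt n$ up to logarithmic factors, for all $m\le n$. As a consequence of the upper bound, an encoding with $m$ clauses on which unit resolution detects inconsistency can be turned into one with $O(m^3\log m)$ clauses on which it enforces arc consistency, whatever the number of variables.
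\end{abstract}

\sloppy
\maketitle

\section{Introduction}

\subsection{Theoretical framework}

A \emph{clause} is a nonempty set of literals without a complementary pair, and a \emph{formula} is a set of clauses. Its \emph{size} is the total number of literal occurrences. An \emph{assignment} is a set of literals. It is \emph{contradictory} if it contains a complementary pair. It \emph{falsifies} a literal $\omega$ if it contains $\neg\omega$, and a set of literals if it falsifies each of them. We write $\mathcal I_V$ for the set of non contradictory assignments on a set $V$ of variables. Logarithms are in base 2.

An assignment $U$ is \emph{closed} for a formula $\Sigma$ if, whenever $\omega\in c\in\Sigma$ and $U$ falsifies $c\setminus\{\omega\}$, we have $\omega\in U$. Let $\UP(\Sigma,I)$ be the least closed assignment containing $I$. Unit resolution on $\Sigma$ under $I$ produces the empty clause exactly when $\UP(\Sigma,I)$ is contradictory. Otherwise $\UP(\Sigma,I)$ is the set of literals that it assigns, and this set falsifies no clause.

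Fix a set $V$ of \emph{input} variables occurring in $\Sigma$. Following Bailleux \cite{bailleux12}, $\Sigma$ computes \emph{by contradiction} the \emph{matching function} $f_\Sigma:\mathcal I_V\to\{\mathtt{yes},\mathtt{no}\}$ whose value is $\mathtt{yes}$ when $\UP(\Sigma,I)$ is contradictory. Call a formula $\Pi$ \emph{safe} if $\UP(\Pi,I)$ is non contradictory for all $I\in\mathcal I_V$.
\begin{itemize}
\item $\Pi$ computes $f_\Sigma$ \emph{by propagation} if it is safe and there is a literal $s$ such that, for all $I\in\mathcal I_V$, $s\in\UP(\Pi,I)$ if and only if $f_\Sigma(I)=\mathtt{yes}$.
\item $\Pi$ \emph{reifies} $\Sigma$ if, in addition, each literal $\omega$ on the variables of $\Sigma$ has a \emph{mirror} $x_\omega$: a literal such that, whenever $f_\Sigma(I)=\mathtt{no}$, we have $x_\omega\in\UP(\Pi,I)$ if and only if $\omega\in\UP(\Sigma,I)$. The term comes from \cite{bailleux10}.
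\end{itemize}
A safe formula never infers an input literal $\omega\notin I$, since $I\cup\{\neg\omega\}$ would then lead to a contradiction.

Our translations consist of \emph{rules} $\rho_1\wedge\dots\wedge\rho_k\to y$, where $k\ge0$, $y$ is a new variable, and each premise $\rho_i$ is an input literal or a new variable. A rule is one clause. On a set of rules, unit resolution only derives conclusions from their premises, so any such set is safe.

\subsection{Motivation}

A formula \emph{encodes} a constraint $q$ on $V$ if the restrictions of its models to $V$ are the solutions of $q$. An assignment $I\in\mathcal I_V$ \emph{falsifies} $q$ if no solution extends it. Two levels of inference are distinguished in \cite{bailleux12}.
\begin{enumerate}
\item An encoding is \texttt{upi} if unit resolution produces the empty clause under every $I$ that falsifies $q$.
\item It is \texttt{upac} if unit resolution infers $\neg\omega$ under $I$ whenever $I\cup\{\omega\}$ falsifies $q$ and $I$ does not.
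\end{enumerate}
To get from the first level to the second, one has to test hypotheses without producing the empty clause. This calls for a translation from contradiction to propagation.

Let $\Sigma$ have size $p$, $m$ clauses and $n$ variables. Theorem~2 of \cite{bailleux12} gives such a translation of size $O(pn^2)$. The best bound known to us is $O(p)$, due to Bessiere, Katsirelos, Narodytska and Walsh \cite[Theorem~1]{bknw}, whose construction also gives \texttt{upac} encodings of size $O(|V|p)$. Both translations in fact reify $\Sigma$.

Both also spend clauses on each literal occurrence, because a clause of $\Sigma$ can infer any of its literals while a rule has a single conclusion. Thus $m$ long clauses may become $\Omega(mn)$ clauses. The number of clauses is a standard measure of encodings, and long clauses are a means of keeping it small \cite{kps-card,kps-cnf}. We ask how much of this saving survives the translation.

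\subsection{Contribution}

We show that $f_\Sigma$ can be computed by propagation with
\[
O\bigl(\min(p,\ m^2,\ m\sqrt n\log^4 n)\bigr)
\]
clauses. The first two bounds are achieved with size $p+O(\min(p,m^2))$. The third is achieved with size $O(pn\log n)$, by a probabilistic construction. When $n=m^2/4$, as many as $m^2/4=m\sqrt n/2$ clauses can be necessary.

For reification, we prove that $O(n+m\sqrt n\log^4n)$ clauses suffice and that, for all $m\le n$, $\Omega(n+m\sqrt n/\log^8n)$ can be necessary. With $m=n$, the quadratic number of clauses of \cite{bknw} is therefore replaced by $n^{3/2}$ up to logarithmic factors, and for reification this exponent is exact.

As a corollary, the factor $|V|$ in the passage from \texttt{upi} to \texttt{upac} can be replaced by $\min(|V|,m\log m)$. This yields \texttt{upac} encodings with $O(m^3\log m)$ clauses. All these gains concern formulae with long clauses: for clauses of bounded size, we do not improve on \cite{bknw}.

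\section{Technical results}

Throughout, $\Sigma$ has size $p$, $m$ clauses and $n\ge2$ variables. We give the two translations, then the two lower bounds, and finally the corollary on encodings.

Call $\omega\in c$ a \emph{pivot} of $c\in\Sigma$ if, for some $c'\in\Sigma$, it is the only literal of $c$ whose negation is in $c'$. A clause has at most $m-1$ pivots. The first lemma is a form of the familiar fact that refutations need no tautological resolvent.

\begin{lem}\label{pivots}
Let $J$ be a non contradictory assignment such that $\UP(\Sigma,J)$ is contradictory. There are $k\ge0$, clauses $c_1,\dots,c_{k+1}$ of $\Sigma$, and pivots $\omega_1,\dots,\omega_k\notin J$ of $c_1,\dots,c_k$ respectively, with the following property. Each literal of $c_i$, except $\omega_i$ when $i\le k$, is either falsified by $J$, or is a pivot of $c_i$ equal to $\neg\omega_j$ for some $j<i$.
\end{lem}

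\begin{pf}
Start from $J$. As long as no clause is falsified, choose a clause $c_i$ in which one literal $\omega_i$ is unassigned and the others are falsified, and assign $\omega_i$. Since no non contradictory extension of $J$ is closed, this ends with a falsified clause, which we put last. Going backwards, delete each step $j$ such that $\neg\omega_j$ occurs in no later remaining clause.

Suppose that $\neg\omega_j\in c_i$ with $j<i$. No literal of $c_i$ is true before step $i$, whereas the negations of the literals of $c_j\setminus\{\omega_j\}$ are true before step $j$. So $\omega_j,\neg\omega_j$ is the only complementary pair between the two clauses, and these literals are pivots of $c_j$ and $c_i$.
$\square$
\end{pf}

\begin{thm}\label{square}
The function $f_\Sigma$ can be computed by propagation with $O(\min(p,m^2))$ rules of total size $p+O(\min(p,m^2))$.
\end{thm}

\begin{pf}
For each clause $c$, with pivots $\rho_1,\dots,\rho_k$, take the following rules:
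\begin{enumerate}
\item $\bigwedge_{\rho\in c\setminus\{\rho_1,\dots,\rho_k\}}\neg\rho\to a_{c,0}$, provided that all these premises are input literals;
\item $\neg\rho_i\to x_{\neg\rho_i}$, for each pivot $\rho_i$ that is an input literal;
\item $a_{c,i-1}\wedge x_{\neg\rho_i}\to a_{c,i}$, \ $b_{c,i+1}\wedge x_{\neg\rho_i}\to b_{c,i}$ \ and \ $a_{c,i-1}\wedge b_{c,i+1}\to x_{\rho_i}$, for $1\le i\le k$;
\item the unit clause $(b_{c,k+1})$, and $a_{c,k}\to s$.
\end{enumerate}
These are $O(k+1)$ rules of total size $|c|+O(k+1)$. Since $k\le\min(|c|,m-1)$, the bounds follow.

Let $U=\UP(\Sigma,I)$. By induction on the derivation, $x_\omega$ is derived only if $\omega\in U$; $a_{c,i}$ only if $U$ falsifies $c\setminus\{\rho_{i+1},\dots,\rho_k\}$; and $b_{c,i}$ only if $U$ falsifies $\{\rho_i,\dots,\rho_k\}$. So $s$ is derived only if $U$ falsifies a clause, and $U$ is then contradictory. Conversely, if $U$ is contradictory, apply Lemma~\ref{pivots} to $I$. The rules of the successive clauses derive $x_{\omega_1},x_{\omega_2},\dots$ and finally $s$.
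$\square$
\end{pf}

The second translation treats the clauses in groups, with only one rule concluding $x_\omega$ for each group and each literal $\omega$. The premises of this rule come from small random \emph{filters} with one-sided error. A filter is a set of rules whose conclusions are private variables, and whose premises are private variables or variables $x_\rho$. An assignment $X$, possibly contradictory, \emph{triggers} a variable if the filter derives it from $\{x_\rho:\rho\in X\}$.

\begin{lem}\label{filter}
Let $g=2^h$ with $h\ge1$, and let $c_1,\dots,c_g\in\Sigma$, repetitions being allowed. There is a random filter with $O(gh^7)$ rules and size $O(h^7\sum_i|c_i|)$, in which each literal $\omega$ is given a variable $z_\omega$, such that:
\begin{enumerate}
\item every $X$ that falsifies some $c_i\setminus\{\omega\}$ triggers $z_\omega$;
\item for any fixed $\omega$ and $w_i\in c_i\setminus\{\omega\}$ $(1\le i\le g)$, with probability at least $1/2$, every $X$ that triggers $z_\omega$ falsifies some $w_i$.
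\end{enumerate}
\end{lem}

\begin{pf}
Let $\ell$ be the least positive integer with $2^\ell\ge448\,h(h+\ell)^4$, and put $H=h+\ell$. Then $2^\ell=O(h^5)$. Give each literal $\rho$ an independent uniform word $\phi(\rho)\in\{0,1\}^H$. Independently, place the indices $1,\dots,g$ on the leaves of a complete binary tree of height $h$ by a uniform bijection.

A \emph{window} of a node $\tau$ of height $j$ is an interval $D\subseteq[1,H]$ of $\ell+j$ positions. There is a variable $z(\tau,D,u)$ for each such window and each $u\in\{0,1\}^D$. If $\tau$ is the leaf of $i$, its rule is
\[
\bigwedge\{x_{\neg\rho}:\rho\in c_i,\ \phi(\rho)|_D\ne u\}\ \to\ z(\tau,D,u).
\]
If $\tau$ is internal, there is for each child $\tau'$ the rule
\[
z(\tau',D',u|_{D'})\wedge z(\tau',D'',u|_{D''})\ \to\ z(\tau,D,u),
\]
where $D'$ and $D''$ are obtained from $D$ by removing its last and its first position, respectively. Put $z_\omega=z(\mathrm{root},[1,H],\phi(\omega))$. Each of the $h+1$ levels has at most $g(h+1)2^\ell$ variables, which gives the bounds on the number of rules and the size.

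Fix $\omega$, and say that a window $D$ of $\tau$ is triggered if $z(\tau,D,\phi(\omega)|_D)$ is. If $X$ falsifies $c_i\setminus\{\omega\}$, then all windows of the leaf of $i$ are triggered, hence all windows of its ancestors. This proves the first property. We prove the second in three steps.

\emph{Merging intervals.} Let $A_i$ be the set of positions where $\phi(w_i)$ and $\phi(\omega)$ agree. Each $A_i$ is a uniform subset of $[1,H]$, but these sets need not be independent, because the $w_i$ may repeat. A \emph{run} of a set is a maximal interval in it. Define a list $\mathcal D(\tau)$ of intervals for each node. At the leaf of $i$, it consists of the runs of $A_i$. At a node of height $j\ge1$, join the lists of the two children; then, as long as two members share at least $\ell+j-1$ positions, replace them by their union.

Suppose that $X$ falsifies no $w_i$. We claim that any triggered window of $\tau$, and the union of any two consecutive triggered windows of $\tau$, lies within a member of $\mathcal D(\tau)$. At the leaf of $i$ this holds because triggered windows lie in $A_i$. At height $j\ge1$, a triggered window is the union of two consecutive triggered windows of a child, so by induction it lies in a member of $\mathcal D(\tau)$. Two consecutive windows share $\ell+j-1$ positions, so if both are triggered they lie in the same member. It therefore suffices to show that $[1,H]\in\mathcal D(\mathrm{root})$ has probability at most $1/2$.

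\emph{Probability of a set of runs.} For nonempty $P\subseteq[1,H]$, let $r(P)$ be its number of runs and $N(P)$ the number of indices $i$ with $P\subseteq A_i$. The mean of $N(P)$ is $g2^{-|P|}$, and at most $H^{2r}$ sets have $r$ runs. By Markov's inequality, with probability at least $1-\sum_{r\ge1}5^{-r}=3/4$,
\[
N(P)\le g\,(5H^2)^{r(P)}\,2^{-|P|}\qquad\text{for all nonempty }P.
\]
Fix such a $\phi$ and put $\beta=14H^2\ge5eH^2$. A \emph{seed} is a pair $(\tau,D)$ of a leaf and a nonempty interval. Its \emph{weight} is $\beta2^{-|D|}$, and it is \emph{present} if $D\in\mathcal D(\tau)$.

The probability, over the bijection, that given distinct seeds are all present is at most the product of their weights. Indeed, let them occupy $k$ leaves, and let $P_1,\dots,P_k$ be the unions of their intervals at these leaves. The probability is zero unless the intervals are exactly the runs of these unions. In that case it is at most
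\[
\frac{N(P_1)\cdots N(P_k)}{g(g-1)\cdots(g-k+1)}\le\prod_{a=1}^k\frac{e\,N(P_a)}{g}\le\prod_{a=1}^k\beta^{r(P_a)}2^{-|P_a|},
\]
where we used $g(g-1)\cdots(g-k+1)\ge(g!)^{k/g}\ge(g/e)^k$.

\emph{Summing over the merges.} At a leaf, the only \emph{history} of $(\tau,D)$ is the seed itself. At a node $\tau$ of height $j\ge1$, a history of $(\tau,D)$ consists either of a history of $(\tau',D)$ for a child $\tau'$, or of two histories of $(\tau,D_1)$ and $(\tau,D_2)$ with $D_1\cup D_2=D$ and $|D_1\cap D_2|\ge\ell+j-1$. The weight of a history is the product of the weights of its seeds. Every member of $\mathcal D(\tau)$ has a history whose seeds are distinct and present. So the probability that $D\in\mathcal D(\tau)$ is at most the total weight of the histories of $(\tau,D)$.

We show that this total is at most $\beta(1+j/h)2^{j-|D|}$, by induction on a bound on the nesting depth of the histories. The bound holds at the leaves. At height $j\ge1$, the two children together contribute at most $\beta(1+(j-1)/h)2^{j-|D|}$. There are at most $4H^2$ pairs $(D_1,D_2)$, and each satisfies $|D_1|+|D_2|\ge|D|+\ell+j-1$. They contribute at most
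\[
4H^2(2\beta)^2\,2^{2j-|D|-(\ell+j-1)}=32H^2\beta^22^{-\ell}\,2^{j-|D|}\le\frac\beta h\,2^{j-|D|},
\]
which completes the induction. For $[1,H]$ at the root, the bound is $2\beta2^{-\ell}\le1/4$. Adding the probability of an unsuitable $\phi$ gives at most $1/2$.
$\square$
\end{pf}

\begin{thm}\label{main}
The formula $\Sigma$ can be reified with $O(n+m\sqrt n\log^4n)$ rules, and $f_\Sigma$ can be computed by propagation with $O(m\sqrt n\log^4n)$ rules. In both cases the size is $O(pn\log n)$.
\end{thm}

\begin{pf}
Let $g$ be the least power of two with $g\ge\max(2,\sqrt n/\log^4n)$. Split $\Sigma$ into $\lceil m/g\rceil$ groups of $g$ clauses, repeating a clause to fill the last group. For each group, take $R=\lfloor(g+1)\log(2n)\rfloor+1$ independent filters with disjoint private variables.

A group has at most $(2n)^{g+1}<2^R$ tuples $(\omega,w_1,\dots,w_g)$. Hence its filters can be fixed so that, for each tuple, the event in the second property of Lemma~\ref{filter} holds for at least one of them. Let $z^1_\omega,\dots,z^R_\omega$ be their variables for $\omega$. For all $X$ and $\omega$, we then have
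\begin{equation}\label{exact}
X\text{ triggers all of }z_\omega^1,\dots,z_\omega^R\iff X\text{ falsifies }c\setminus\{\omega\}\text{ for some clause $c$ of the group.}
\end{equation}
Indeed, if the right side fails, we can choose in each $c_i\setminus\{\omega\}$ a literal $w_i$ that $X$ does not falsify. The formula $\Pi$ consists of all the filters and the rules
\begin{enumerate}
\item $\omega\to x_\omega$, for each input literal $\omega$;
\item $z_\omega^1\wedge\dots\wedge z_\omega^R\to x_\omega$, for each group and each of the $2n$ literals $\omega$;
\item $x_v\wedge x_{\neg v}\to s$, for each variable $v$ of $\Sigma$.
\end{enumerate}

Let $I\in\mathcal I_V$, $U=\UP(\Sigma,I)$ and $X=\{\omega:x_\omega\in\UP(\Pi,I)\}$. The set $X$ contains $I$ and is closed by \eqref{exact}, so $U\subseteq X$. In particular, $s$ is derived if $U$ is contradictory. Otherwise $U$ falsifies no clause, so it falsifies $c\setminus\{\omega\}$ only if $\omega\in c$, and then $\omega\in U$. Induction on the derivation, using \eqref{exact}, gives $X\subseteq U$. Thus $X=U$ and $s$ is not derived. So $\Pi$ reifies $\Sigma$.

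Each group has $O(Rg\log^7n+n)=O(n)$ rules, so the total is $O(n+mn/g)=O(n+m\sqrt n\log^4n)$. The filters have total size $O(R(p+gn)\log^7n)=O(pn)$. The other rules have total size $O((m+g)n\log n)=O(pn\log n)$.

Finally, if $n\le m^2$, the term $n$ is at most $m\sqrt n$. If $n>m^2$, Theorem~\ref{square} computes $f_\Sigma$ with $O(m\sqrt n)$ rules and size $O(p)$.
$\square$
\end{pf}

We turn to lower bounds. They apply to arbitrary formulae, not only to sets of rules.

\begin{thm}\label{grid}
For all $a,b\ge2$, there is a formula $\Sigma$ with $a+b$ clauses, $ab$ variables, all of them inputs, and size $2ab$, such that any formula computing $f_\Sigma$ by propagation has at least $ab$ clauses.
\end{thm}

\begin{pf}
Take an $a\times b$ array of variables $v_{ij}$, with a clause $\bigvee_jv_{ij}$ for each row and a clause $\bigvee_i\neg v_{ij}$ for each column. Fix $(i,j)$, and put $I=\{\neg v_{i'j'}:i'\ne i,\ j'\ne j\}$ and $I^+=I\cup\{v_{ij}\}$. From $I$, unit resolution infers $v_{i'j}$ for all $i'\ne i$, and then $\neg v_{ij}$. Setting the rest of row $i$ to true gives a model. So $f_\Sigma(I)=\mathtt{no}$ and $f_\Sigma(I^+)=\mathtt{yes}$. The model obtained in the same way for $(i',j)$, with $i'\neq i$, shows that $f_\Sigma(\{v_{ij}\})=\mathtt{no}$.

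Let $\Pi$ compute $f_\Sigma$ by propagation with output $s$. Then $s\ne v_{ij}$, so $U=\UP(\Pi,I)\cup\{v_{ij}\}$ does not contain $s$, and is not closed for $\Pi$. Take $\omega\in c\in\Pi$ such that $\omega\notin U$ and $U$ falsifies $c\setminus\{\omega\}$. Since $\UP(\Pi,I)$ is closed, $\neg v_{ij}\in c$. Since $\Pi$ is safe, $\omega$ is not an input literal, and the input literals of $U$ are those of $I^+$. Hence $\neg v_{ij}$ is the only negative input literal of $c$. Distinct pairs $(i,j)$ thus give distinct clauses.
$\square$
\end{pf}

With $a=b$ we get $m^2/4=m\sqrt n/2$ clauses. So neither $m^2$ in Theorem~\ref{square} nor $\sqrt n$ in Theorem~\ref{main} can be replaced by a smaller power. For reification, we now obtain a bound that remains nearly tight when $m$ is much larger than $\sqrt n$.

It rests on a random incidence structure. Let $N$ be large and $\sqrt N\log^5N\le M\le N$. Put
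\[
\mu=\lceil\log N\rceil,\qquad\nu=40\mu,\qquad d=\mu\nu,\qquad\lambda=\mu(d+2),\qquad T=\lceil\sqrt{2\nu N}\,\rceil.
\]
There are $M$ subsets, called \emph{lines}, of a set of $N$ \emph{points}, such that:
\begin{itemize}
\item[(P1)] two lines share at most $\mu$ points, and two points lie on at most $\mu$ common lines;
\item[(P2)] a set $A$ of at most $T$ points and a set $\mathcal C$ of lines have at most $\mu(|A|+|\mathcal C|)$ incidences;
\item[(P3)] each line has at most $T/\nu$ points, and each point lies on at least $M/(2T)>\lambda$ lines.
\end{itemize}
To see this, put each point on each line independently with probability $1/T$. A binomial variable of mean at most $k$ exceeds $\mu k$ with probability at most $(e/\mu)^{\mu k}\le N^{-3k}$. Use this with $k=1$ for the at most $N^2$ pairs in (P1), and with $k=|A|+|\mathcal C|$ for the at most $(2N)^k$ choices in (P2). Property (P3) follows from Chernoff's bounds, since $N/T\le T/(2\nu)$. The total probability of failure tends to zero.

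Fix such a structure. A \emph{flag} is a pair $(u,L)$ of a point and a line through it.

\begin{lem}\label{select}
Let $Y_1,\dots,Y_r$, with $r\le N^2$, be sets of points that all contain a point $u_0$. Assume that $\sum_i1/|Y_i|\le1/(11d)$, and that each line avoiding $u_0$ has at most $|Y_i|/\nu$ points in $Y_i$, for every $i$. For each $i$ and $u\in Y_i$, let $\mathcal L_i(u)$ be a set of at least $\lambda$ lines through $u$. Then there is a set $W$ of points, with $u_0\notin W$, such that for every $i$ there are $u\in Y_i$ and $L\in\mathcal L_i(u)$ with $L\cap W=\{u\}$.
\end{lem}

\begin{pf}
We will use the following tail bound. Let $\xi_1,\xi_2,\dots$ be finitely many random variables in $[0,b]$, whose means conditional on the past are bounded by constants of sum at most $E$. Since $e^x\le1+2x$ on $[0,1]$, the mean of $\exp(\sum_j\xi_j/b)$ is at most $e^{2E/b}$, and so
\begin{equation}\label{tail}
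\Pr\Bigl[\sum\nolimits_j\xi_j\ge a\Bigr]\le e^{(2E-a)/b}.
\end{equation}

Order the sets by increasing cardinality. Call $i$ \emph{small} if $|Y_i|\le T$, and then put $Z_i=Y_i\setminus\{u_0\}$. Otherwise call $i$ \emph{large}, and let $Z_i$ consist of $T$ points of $Y_i\setminus\{u_0\}$. The sum of $1/|Z_i|$ over the small indices is at most $2/(11d)$. For every $i$, a line avoiding $u_0$ has at most $2|Z_i|/\nu$ points in $Z_i$, by hypothesis or by (P3).

For $A\subseteq Z_i$, let $\mathcal C$ be the set of lines of $\bigcup_{u\in A}\mathcal L_i(u)$ that avoid $u_0$. By (P1) and (P2), $(\lambda-\mu)|A|\le\mu(|A|+|\mathcal C|)$, that is, $|\mathcal C|\ge d|A|$. Hall's theorem thus gives a set $F_i$ of flags $(u,L)$ with $L\in\mathcal L_i(u)$, exactly $d$ for each $u\in Z_i$, whose lines are distinct and avoid $u_0$.

Two flags $(u,L)$ and $(u',L')$ \emph{interfere} if $u\in L'$ or $u'\in L$. By (P1), a flag whose line avoids $u_0$ interferes with at most
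\[
2d|Z_i|/\nu+\mu|Z_i|=3|F_i|/\nu
\]
flags of $F_i$. By (P2), for $j<i$, the number of interfering pairs in $F_j\times F_i$ is at most
\[
d\mu(|Z_i|+d|Z_j|)+d\mu(|Z_j|+d|Z_i|)\le4d\mu|F_i|.
\]

\emph{Small indices.} Treat these in order. Call a flag \emph{free} if it interferes with no flag chosen so far. At step $j$, stop if fewer than half of the flags of $F_j$ are free, and otherwise choose a free one uniformly. Fix any index $i$. For small $j<i$, let $\xi_j$ be the fraction of $F_i$ that interferes with the flag chosen at step $j$, or $0$ if the process has stopped. By the two estimates above, $\xi_j\le3/\nu$, and its conditional mean is at most $8\mu/|Z_j|$. These bounds on the means sum to at most $16/(11\nu)\le3/(2\nu)$. By \eqref{tail}, $\sum_j\xi_j\ge1/2$ has probability at most $e^{1-\nu/6}<N^{-2}$.

Fix an outcome in which this happens for no $i$. Then the process does not stop, the chosen flags do not interfere with each other, and at least half of $F_i$ remains free for each large $i$.

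\emph{Large indices.} For large $i$, call $u\in Z_i$ \emph{good} if it carries at least $d/4$ free flags of $F_i$. There are at least $T/3$ good points, and none lies on a chosen line. Form $W_0$ by taking each point other than $u_0$ and outside the chosen lines, independently with probability $\nu/(4T)$. It misses all good points of $Z_i$ with probability at most $e^{-\nu/12}$.

Let $u$ be good, with $d'\ge d/4$ free flags in $F_i$. Count the incidences between their $d'$ lines and $W_0\setminus\{u\}$. The mean is at most $d'/4$ by (P3), and each point contributes at most $\mu$ by (P1). By \eqref{tail}, the probability that all $d'$ lines meet $W_0\setminus\{u\}$ is at most $e^{-d'/(2\mu)}\le e^{-\nu/8}$.

Since $N^2e^{-\nu/12}+N^3e^{-\nu/8}<1$, we can fix $W_0$ so that each large $i$ has a free flag $(u,L)\in F_i$ with $L\cap W_0=\{u\}$. Let $W$ consist of $W_0$ and the points of the chosen flags. The line of a free flag contains no chosen point, and the line of a chosen flag meets $W$ only in its own point. So $W$ is as required.
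$\square$
\end{pf}

\begin{thm}\label{lower}
For all large $n$ and all $1\le m\le n$, there is a formula with at most $m$ clauses and at most $n$ variables, all of them inputs, such that any formula reifying it has $\Omega(n+m\sqrt n/\log^8n)$ clauses.
\end{thm}

\begin{pf}
The formula $\Sigma$ will have only negative literals, and we use only positive assignments $I$. The literals inferred by $\Sigma$ are then negative and enable no further inference. So $f_\Sigma(I)=\mathtt{no}$ unless $I$ itself falsifies a clause.

Let $\Pi$ reify $\Sigma$, and let $U^*$ be the non contradictory assignment that it infers when all inputs are true. If a clause of $\Pi$ infers a literal $y$ under a positive assignment, then $y$ is its only literal in $U^*$. So each clause is used in at most one way, as an \emph{implication} $B\to y$, where $B$ consists of the negations of its other literals.

Suppose first that $m\le\sqrt n\log^8n$, and take the single clause $\neg v_1\vee\dots\vee\neg v_n$. The mirror of $\neg v_i$ is inferred from $\{v_k:k\ne j\}$ if and only if $i=j$. These $n$ mirrors are therefore distinct, and none is an input literal. Each is the conclusion of an implication, so $\Pi$ has at least $n$ clauses, which suffices.

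Otherwise, take the above structure with $N=\lfloor n/2\rfloor$ and $M=\lfloor m/2\rfloor$. Use a variable $v_u$ for each point and a variable $e_L$ for each line, and put
\[
\Sigma=\bigwedge_L\Bigl(\neg e_L\vee\bigvee_{u\in L}\neg v_u\Bigr),\qquad
I_{u,L}=\{e_L\}\cup\{v_w:w\in L\setminus\{u\}\}\quad\text{for each flag }(u,L).
\]
For a set $B$ of literals, let $\mathcal L(B,u)$ be the set of lines $L\ni u$ with $B\subseteq\UP(\Pi,I_{u,L})$. Call $u$ \emph{rich} for $B$ if $|\mathcal L(B,u)|>\lambda$. A single literal is treated as a singleton. By (P1) and safety, no point is rich for an input literal. On the other hand, $I_{u,L}$ falsifies no clause of $\Sigma$ and makes it infer $\neg v_u$. So, by (P3), $u$ is rich for the mirror of $\neg v_u$.

For each literal $y$, divide its rich points into \emph{pieces} as follows. As long as some line contains more than a fraction $1/\nu$ of the remaining points, remove those on this line as one piece. The remainder, if any, is the last piece. Since $(1-1/\nu)^dN<1$, there are at most $d+1\le2d$ pieces.

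An implication $B\to y$ \emph{crosses} a flag $(u,L)$ if $L\in\mathcal L(B,u)$ and $u$ is rich for $y$ but not for $B$. In this case it charges $1/|Y|$ to the flag, where $Y$ is the piece of $y$ containing $u$. An implication crosses at most $\lambda$ flags at each point, so its charges sum to at most $2d\lambda$. There are at least $NM/(2T)$ flags. Suppose that $\Pi$ has at most
\[
K=\frac{NM}{44\,d^2\lambda T}
\]
clauses. Then some flag $(u_0,L_0)$ receives a total charge of at most $1/(11d)$.

Let $B_i\to y_i$, for $1\le i\le r$, be the implications crossing this flag; here $r\le K\le N^2$. Let $Y_i$ be the piece of $y_i$ containing $u_0$, and put $\mathcal L_i(u)=\mathcal L(y_i,u)$. If $Y_i$ lies on a line, that line contains $u_0$, and by (P1) any line avoiding $u_0$ has at most $\mu\le|Y_i|/\nu$ points in $Y_i$, because $|Y_i|\ge11d$. Otherwise $Y_i$ is a remainder, and every line has at most $|Y_i|/\nu$ points in it. So Lemma~\ref{select} applies and gives a set $W$. Put
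\[
J=\{v_w:w\notin W\}\cup\{e_L:L\cap W\ne\emptyset\}.
\]
This assignment falsifies no clause of $\Sigma$. It contains $I_{u,L}$ whenever $L\cap W=\{u\}$, so all the $y_i$ belong to $\UP(\Pi,J)$.

We claim that $\UP(\Pi,J)$ contains every $y\in\UP(\Pi,I_{u_0,L_0})$ for which $u_0$ is rich. Argue by induction on the derivation from $I_{u_0,L_0}$. Such a $y$ is not an input literal, so it comes from an implication $B\to y$ whose premises were obtained earlier. If $u_0$ is rich for $B$, then it is rich for each literal of $B$, and the induction hypothesis applies to them all. If not, the implication crosses $(u_0,L_0)$, and $y$ is one of the $y_i$.

In particular, $\Pi$ infers the mirror of $\neg v_{u_0}$ from $J$. This is impossible, since $v_{u_0}\in J$ and $f_\Sigma(J)=\mathtt{no}$. Hence $\Pi$ has more than $K$ clauses. As $d^2\lambda=O(\log^7n)$ and $T=O(\sqrt{n\log n})$, we have $K=\Omega(m\sqrt n/\log^8n)$, and this term exceeds $n$ in the present case.
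$\square$
\end{pf}

It remains to apply the upper bounds to encodings.

\begin{thm}\label{upac}
Let $\Sigma$ be a \texttt{upi} encoding of a constraint $q$ on $V\neq\emptyset$, with $m\ge2$, and let $t=\min(|V|,m\log m)$. Then $q$ has an encoding, both \texttt{upi} and \texttt{upac}, with size $O(tp)$ and $O(t\min(p,m^2))=O(m^3\log m)$ clauses. It also has one with $O(tm\sqrt n\log^4n)$ clauses.
\end{thm}

\begin{pf}
Let $\Pi$ be the set of rules computing $f_\Sigma$ given by Theorem~\ref{square} or Theorem~\ref{main}, when all the variables of $\Sigma$ are taken as inputs. For a clause $S$ and a non contradictory assignment $J$ on these variables, let $J[S]$ be obtained from $J$ by removing the literals of $S$ and adding their negations. Let $\Pi_S$ be a copy of $\Pi$, with its own new variables and output $s_S$, in which we discard the rules having a premise in $S$ and erase the premises whose negation is in $S$. Then $\Pi_S$ derives $s_S$ from $J$ if and only if $\UP(\Sigma,J[S])$ is contradictory. For a family $\mathcal S$ of clauses, put
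\[
\Omega=\Sigma\wedge\bigwedge_{S\in\mathcal S}\Bigl(\Pi_S\wedge\bigl(\neg s_S\vee\bigvee_{\rho\in S}\rho\bigr)\Bigr).
\]
Extend a model $A$ of $\Sigma$ by making true exactly the new variables derived from $A$. If $A$ falsifies $S$, then $A[S]=A$ and $s_S$ is false. So the extension is a model of $\Omega$. Hence $\Omega$ encodes $q$, and it is \texttt{upi} because it contains $\Sigma$.

Let $I\cup\{\omega\}$ falsify $q$ while $I$ does not, and put $U=\UP(\Sigma,I)$. We may assume that $\neg\omega\notin U$. Then $J=U\cup\{\omega\}$ is non contradictory, while $\UP(\Sigma,J)$ is contradictory. It suffices that $\mathcal S$ contain a clause $S\ni\neg\omega$ falsified by $J$. Indeed, we then have $U[S]=J$, so $\Omega$ infers $s_S$ and then $\neg\omega$. The family of the $2|V|$ unit clauses on $V$ has this property.

Here is a second family. In each $c\in\Sigma$, give the pivots distinct numbers between $1$ and $m-1$, and the other literals the number $0$. For each of the $\lceil\log m\rceil$ binary digits, split $c$ according to the value of this digit, and put the nonempty parts in $\mathcal S$. This gives $O(m\log m)$ clauses. Apply Lemma~\ref{pivots} to $J$. Since $U$ is closed, non contradictory and does not contain $\neg\omega$, no clause is falsified by $J$. So $k\ge1$, and $J$ falsifies $c_1\setminus\{\omega_1\}$. As $\omega_1\notin U$, this set contains $\neg\omega$. The numbers of $\neg\omega$ and of the pivot $\omega_1$ differ in some digit. The corresponding part containing $\neg\omega$ omits $\omega_1$, so it is falsified by $J$.

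The smaller of the two families has $O(t)$ members, which gives the bounds.
$\square$
\end{pf}

\section{Related works}

Three lines of research bear on these results.

The first is the simulation of unit resolution with one variable for each literal. Bailleux \cite{bailleux10,bailleux12} proceeds stage by stage. Bessiere et al.\ \cite{bknw} split the clauses into ternary ones and use a single copy, and they relate the resulting formulae to monotone circuits. Ku\v cera and Savick\'y \cite{ks} use this dual rail encoding to characterize propagation complete formulae. They also show that passing from refutation to propagation can have an exponential cost when auxiliary variables are forbidden. The first family in the proof of Theorem~\ref{upac} is the failed literal construction of \cite{bknw,bailleux12}. Testing whether part of a clause is implied, as the second family does, is the idea behind clause vivification \cite{vivify}.

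The second line seeks encodings with few clauses. Krapivin, Przybocki and Subercaseaux \cite{kps-card,kps-cnf} reduce their number by means of long clauses and hashing. Their general bounds concern satisfiability under complete assignments, and do not require the behavior of unit resolution to be preserved. Our filters build on Bloom filters \cite{bloom} and superimposed codes \cite{kautz}. Filling a table of $g$ cells directly from $g$ clauses would take $g^2$ rules, and the purpose of Lemma~\ref{filter} is to bring this close to $g$. The merging argument in its proof is modeled on the rectangle process of bootstrap percolation \cite{al}.

The third line concerns monotone circuits for Boolean sums \cite{nechiporuk,mehlhorn,pippenger}. From it we take the use of incidence structures with small intersections, and the idea of counting the places where a set of inputs becomes large. These results do not apply directly to Theorem~\ref{lower}, because mirrors need only be correct on assignments that cause no contradiction. Lemma~\ref{select} constructs such an assignment.

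\section{Concluding remarks and perspectives}

Unit contradiction and unit propagation are equivalent up to a constant factor in size, but not in number of clauses. As a function of $m$ alone, the worst-case cost of the translation is $\Theta(m^2)$. For reification with $m\le n$, it is $n+m\sqrt n$ up to logarithmic factors.

Theorem~\ref{lower} uses the mirrors in an essential way. When only $f_\Sigma$ is required and $n$ is much smaller than $m^2$, we have no matching lower bound, and a number of clauses nearly linear in $m+n$ is not excluded. Other open questions are the cost of reification when $m$ is much larger than $n$, an explicit construction of the filters, and the best exponent of $m$ in Theorem~\ref{upac}.

\appendix

\section{Illustration}

Let $c_1=(u\vee v\vee y)$, $c_2=(\neg y\vee w)$ and $c_3=(\neg u\vee\neg v\vee w)$, with inputs $u,v,w$. The clauses $c_1$ and $c_3$ have two complementary pairs, so the only pivots are $y$ in $c_1$ and $\neg y$ in $c_2$. Figure~\ref{example} follows the translation of Theorem~\ref{square} on this formula.

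\begin{figure}[H]
\centering\small
\begin{tabular}{|l|l|c|}\hline
step on $c_1\wedge c_2\wedge c_3$ & rules applied & result\\\hline
$c_1$ infers $y$ & $\neg u\wedge\neg v\to a_{c_1,0}$,\quad $(b_{c_1,2})$,\quad $a_{c_1,0}\wedge b_{c_1,2}\to x_y$ & $x_y$\\\hline
$c_2$ is falsified & $\neg w\to a_{c_2,0}$,\quad $a_{c_2,0}\wedge x_y\to a_{c_2,1}$,\quad $a_{c_2,1}\to s$ & $s$\\\hline
\end{tabular}
\caption{A refutation and its simulation under $I=\{\neg u,\neg v,\neg w\}$.\label{example}}
\end{figure}

\end{document}
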